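\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\title{Digital Blind Box Beyond Four Messages: Capacity Bounds for Random Symmetric Private Information Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study random symmetric private information retrieval (RSPIR). Two non-colluding databases receive no query, and each sends a randomly chosen answer. The user recovers one of $K$ messages of length $L$ and nothing else, and neither database learns which one. Wang and Ulukus gave the capacity for $K=2,3,4$ and a scheme of rate $\frac1K$ in general, and left $K\geq5$ open. We settle the case $K=5$ when each database has the smallest possible number of answers, namely five: the optimal rate is $\frac14$ and the minimal amount of common randomness is $3L$. For any $K\geq 2$ and answer sets of any size, we show that the capacity lies between $1/\sqrt{4K-3}$ and $1/\sqrt K$, and that it is at most $\frac3{10}$ when $K\geq5$. As $K\to\infty$, we sharpen the upper bound to $(\sqrt{2/3}+o(1))/\sqrt K$, which cut-set bounds cannot reach. The order $1/\sqrt K$ is implicit in earlier work on coded caching; our contributions are a scheme of strictly higher rate and stronger converse bounds. With unrestricted answer sets, the exact capacity for $K\geq5$ is not determined here.
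\end{abstract}

\section{Introduction}

A blind box is a sealed package that holds one item from a known collection. The buyer finds out which item it is only on opening the package, and the seller never finds out. Wang and Ulukus \cite{RSPIR} formulated a digital counterpart, in which the items are $K$ messages replicated in two databases, and named it random symmetric private information retrieval (RSPIR).

In private information retrieval (PIR) \cite{PIR}, a user fetches a message of its choice while hiding that choice from each database. Symmetric PIR (SPIR) \cite{SPIR_ORI} also hides all other messages from the user. With two databases its capacity is $\frac12$ for every $K\geq2$ \cite{SPIR}. In SPIR, the user coordinates the databases by sending them correlated queries. In RSPIR, the databases choose their answers independently, so every pair of answers has to disclose exactly one message. The main theorem of \cite{RSPIR} states that the capacity is $\frac12$ for $K=2$ and $\frac13$ for $K=3,4$, with minimal common randomness $L$ and $2L$, respectively, where $L$ is the message length. Its converse builds on \cite{CommCost} and is carried out for $K$ answers per database. For $K\geq5$, the rate achieved in \cite{RSPIR} is $\frac1K$.

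The closest other results come from coded caching \cite{MAN}. Gholami et al.\ \cite{Gholami} turn caching schemes into two-database PIR schemes with independent queries, without database privacy. They show by a cut-set argument that the resulting download cost, of order $\sqrt K L$, is order optimal. Square-root lower bounds of this kind go back to work on simultaneous messages \cite{BGKL,PRS}. When the caching scheme is secure in the sense of Ravindrakumar et al.\ \cite{Secretive}, such a conversion gives an RSPIR scheme. Take $K$ files and $K$ users, let one database send the cache of a random user, and let the other send the broadcast for a random cyclic shift of the demand vector $(1,\dots,K)$. The recent secure caching scheme of Fang, Liu and Kang \cite{FLK} then gives the download cost
\begin{align}
\Big(1+\frac{(K-1)t}{K-t}+\frac{K}{t+1}\Big)L,\qquad t\in\{0,\dots,K-1\}, \label{caching}
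\end{align}
which is rate $\frac29$ for $K=5$. We therefore regard the order $1/\sqrt K$ of the capacity as known. On the other hand, the sharper converse bounds of coded caching \cite{GR,YMA} do not carry over directly. They choose demand vectors freely, whereas an RSPIR scheme has to serve only the ones selected by its designer.

In this paper, we improve both sides. We give a scheme whose download cost is strictly below \eqref{caching} for every $K$, and strictly below that of \cite{RSPIR} for every $K\geq5$. For $K=5$ with five answers per database, we prove that its download cost and its common randomness are both optimal. For answer sets of any size, we prove that its rate is within a factor $2$ of the capacity for every $K$, and within a factor $1.64$ for all large $K$.

\section{RSPIR: Problem Formulation}

We use the model of \cite{RSPIR}. Two databases store $K\geq2$ independent messages $W_1,\dots,W_K$, each uniform on $\mathbb F_q^L$. They share a random variable $\mathcal S$ that is independent of the messages. We write $W_T=(W_k)_{k\in T}$ for $T\subseteq[K]$, and measure entropy in $q$-ary units.

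Database $1$ has the answers $A_1,\dots,A_{M_1}$ and database $2$ has the answers $B_1,\dots,B_{M_2}$, each a string of fixed length over $\mathbb F_q$. The databases draw uniform indices $a\in[M_1]$ and $b\in[M_2]$, independently of each other and of $(W_{1:K},\mathcal S)$. They send $A_a$ and $B_b$ together with these indices. A scheme is valid if there is an array $(\theta_{a,b})$ with entries in $[K]$ such that, for all $a$, $b$ and $k$,
\begin{align}
\text{[deterministic answer]}\quad & H(A_a,B_b|W_{1:K},\mathcal S)=0, \label{det}\\
\text{[random reliability]}\quad & H(W_{\theta_{a,b}}|A_a,B_b)=0, \label{rel}\\
\text{[database privacy]}\quad & I(W_{[K]\setminus\{\theta_{a,b}\}};A_a,B_b)=0, \label{dbp}\\
\text{[user privacy]}\quad & |\{b':\theta_{a,b'}=k\}|=\frac{M_2}{K},\quad |\{a':\theta_{a',b}=k\}|=\frac{M_1}{K}. \label{up}
\end{align}
We call $a$ a row and $b$ a column. By \eqref{up}, $M_1$ and $M_2$ are multiples of $K$. In the smallest case $M_1=M_2=K$, the array $\theta$ is a Latin square.

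Let $D_1$ and $D_2$ be the largest answer lengths at the two databases. The download cost is $D=D_1+D_2$ and the rate is $L/D$. As in \cite{RSPIR}, the two indices are not counted, since they are sent only once when a scheme is repeated over long messages. The capacity $C_K$ is the supremum of the rate over all valid schemes, with $L$, $M_1$ and $M_2$ arbitrary.

Our converse bounds hold for every $q$ and $L$ and do not assume linearity. Our achievability statements hold exactly when $K$ divides $q-1$. For other $q$, they hold up to terms $o(L)$ as $L\to\infty$, which does not affect the capacity.

\section{Main Results}

\begin{theorem}\label{thm:five}
For $K=5$ messages and $M_1=M_2=5$ answers per database, the optimal RSPIR rate is $\frac14$ and the minimal amount of common randomness is $3L$. One scheme attains both values.
\end{theorem}

\begin{theorem}\label{thm:all}
Let $K\geq2$ and
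\begin{align}
d_K=\min_{s\in[K-1]}\Big(s+\frac{K-1}{s}\Big).
\end{align}
With no restriction on $M_1$ and $M_2$,
\begin{align}
\frac1{\sqrt{4K-3}}\leq\frac1{d_K}\leq C_K\leq\frac1{\sqrt K},
\end{align}
and $C_K\leq\frac3{10}$ if $K\geq5$. The rate $1/d_K$ is achieved with $M_1=M_2=K$ and $H(\mathcal S)=(d_K-1)L$. Every valid scheme has $H(\mathcal S)\geq(\sqrt K-1)L$.
\end{theorem}

\begin{theorem}\label{thm:large}
Every valid scheme satisfies
\begin{align}
\min\{D,H(\mathcal S)\}\geq\big(\sqrt{3/2}-o(1)\big)\sqrt K\,L,
\end{align}
where the term $o(1)$ depends only on $K$ and vanishes as $K\to\infty$. In particular, $C_K\leq(\sqrt{2/3}+o(1))/\sqrt K$.
\end{theorem}

Section~\ref{sec:conv} proves the converse statements, and Section~\ref{sec:ach} gives the scheme.

\begin{remark}
It is asserted in \cite[Theorem~4]{RSPIR} that the capacity is attained with $M_1=M_2=K$, and the converse for $K=2,3,4$ there rests on this reduction. If the reduction is granted, Theorem~\ref{thm:five} gives $C_5=\frac14$. Its proof is only sketched in \cite{RSPIR}, so we do not use it. Our converse for $K=5$ covers every array $\theta$ that contains a $5\times5$ Latin square. For arbitrary arrays we obtain $\frac14\leq C_5\leq\frac3{10}$, so the capacity does drop below $\frac13$ at $K=5$.
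\end{remark}

\begin{remark}
The choice $s=1$ gives the download cost $KL$ of \cite{RSPIR}. For $K=5,\dots,10$, we have $d_K=4,\frac92,5,\frac{16}3,\frac{17}3,6$. For $t\leq K-2$, the choice $s=t+1$ costs $(1+t+\frac{K-1}{t+1})L$, which is less than \eqref{caching}. For $t=K-1$, the cost \eqref{caching} exceeds $KL$. The scheme is not optimal for every $K$: we have $d_4=\frac72$, whereas the special four-message scheme of \cite{RSPIR} has $D=3L$.
\end{remark}

\begin{remark}
A cut-set bound compares the length $xD_1+yD_2$ of $x$ rows and $y$ columns with the number of messages they disclose, which is at most $\min\{xy,K\}$. The point $D_1=D_2=\frac12\sqrt KL$ satisfies all such bounds, so they cannot imply Theorem~\ref{thm:large}. Theorems~\ref{thm:all} and \ref{thm:large} leave an asymptotic gap of $\sqrt{8/3}<1.64$. We do not determine the leading constant.
\end{remark}

\section{Converse Proof}\label{sec:conv}

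In this section all entropies are divided by $L$, so that $H(W_k)=1$. Entropies are always evaluated for fixed rows and columns, and $\E$ denotes an average over random choices of these. Define
\begin{align}
r(a,b)=H(A_a,B_b|W_{1:K}),\qquad d=1+\max_{a,b}r(a,b).
\end{align}
By \eqref{rel} and \eqref{dbp}, $I(W_{1:K};A_a,B_b)=1=I(W_{\theta_{a,b}};A_a,B_b)$. Hence,
\begin{align}
H(A_a,B_b|W_T)=r(a,b)=H(A_a,B_b)-1\qquad\text{whenever }\theta_{a,b}\in T. \label{cell}
\end{align}
Together with \eqref{det}, this gives
\begin{align}
H(A_a,B_b)\leq d,\qquad D/L\geq d,\qquad H(\mathcal S)\geq d-1. \label{both}
\end{align}
Thus, a lower bound on $d$ bounds both the download cost and the common randomness.

By \eqref{cell}, the conditional law of $B_b$ given $W_{1:K}$ depends only on $W_{\theta_{a,b}}$. This holds for every row $a$, and two rows can be chosen with different values of $\theta_{a,b}$, so the law is constant. The same argument applies to $A_a$. Therefore,
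\begin{align}
I(W_{1:K};A_a)=I(W_{1:K};B_b)=0. \label{single}
\end{align}
Subtracting $H(B_b|W_T)=H(B_b)$ from \eqref{cell}, we also have
\begin{align}
H(A_a|B_b,W_T)=H(A_a|B_b)-1\qquad\text{whenever }\theta_{a,b}\in T, \label{step}
\end{align}
and likewise with the two databases exchanged.

\subsection{Five Messages}

We show that $d\geq4$ when $K=M_1=M_2=5$. The proof joins two copies of a three-message inequality in the spirit of \cite[Theorem~2]{CommCost}. Joining inequalities by submodularity so that further files become decodable is a familiar step in coded caching \cite{GR}.

Call a $2\times2$ sub-array a \emph{block} if two diagonally opposite cells $c_1,c_2$ hold the same index $k$ and the set $T$ of its entries has size three. Let $P$ be the tuple of its four answers. By \eqref{cell}, $H(P|W_k)\leq r(c_1)+r(c_2)$. Since $P$ determines $W_T$,
\begin{align}
H(P|W_T)=H(P|W_k)-2\leq r(c_1)+r(c_2)-2. \label{block}
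\end{align}
Suppose that a second block, with answers $P'$ and with its repeated index in cells $c_3,c_4$, has the same set $T$ and shares a cell $c_0$ with the first block. Suppose also that $(P,P')$ determines all five messages. Then,
\begin{align}
H(P|W_T)+H(P'|W_T)&\geq H(P,P'|W_T)+r(c_0) \label{glue1}\\
&=2+H(P,P'|W_{1:5})+r(c_0)\\
&\geq2+2r(c_0),
\end{align}
where \eqref{glue1} follows from submodularity and \eqref{cell}. Combining this with \eqref{block} for both blocks,
\begin{align}
r(c_1)+r(c_2)+r(c_3)+r(c_4)\geq6+2r(c_0). \label{glue}
\end{align}

Up to permutations of rows, columns and symbols, there are exactly two Latin squares of order five \cite{Latin}. One is $\theta_{a,b}=a+b$ on $\mathbb Z_5$. For the other, let $\mathbb F_4=\{0,1,\xi,\xi^2\}$ with $\xi+\xi^2=1$, and label rows, columns and messages by $\mathbb F_4\cup\{\infty\}$. For distinct $a,b\in\mathbb F_4$, put
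\begin{align}
\theta_{a,b}=\xi a+\xi^2b,\qquad\theta_{a,\infty}=\theta_{\infty,a}=a,\qquad\theta_{a,a}=\theta_{\infty,\infty}=\infty. \label{second}
\end{align}
This is a Latin square. It has a $2\times2$ Latin sub-square on $\{0,\infty\}$, while the first square has none, so the two squares represent the two classes. They contain the following sub-arrays, respectively:
\begin{align}
\begin{array}{c|ccc}
 &0&1&2\\\hline
0&0&1&2\\
1&1&2&3\\
2&2&3&4
\end{array}
\qquad\qquad
\begin{array}{c|ccc}
 &0&1&\xi\\\hline
0&\infty&\xi^2&1\\
1&\xi&\infty&\xi^2\\
\xi&\xi^2&0&\infty
\end{array}
\end{align}
Each sub-array shows all five indices.

In the first square, the blocks $\{0,1\}\times\{1,2\}$ and $\{1,2\}\times\{0,1\}$ have $T=\{1,2,3\}$ and share $c_0=(1,1)$. This cell holds the repeated index of both blocks, so \eqref{glue} becomes
\begin{align}
r(0,2)+r(2,0)\geq6.
\end{align}

In the second square, the blocks $\{0,1\}\times\{1,\xi\}$ and $\{0,\xi\}\times\{0,\xi\}$ have $T=\{1,\xi^2,\infty\}$ and share $c_0=(0,\xi)$. Thus,
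\begin{align}
r(0,1)+r(1,\xi)+r(0,0)+r(\xi,\xi)\geq6+2r(0,\xi). \label{secondineq}
\end{align}
The square \eqref{second} is unchanged when one invertible affine map of $\mathbb F_4$, fixing $\infty$, is applied to rows, columns and messages. These maps act transitively on ordered pairs of distinct elements. We may therefore relabel so that $(0,\xi)$ maximizes $r(a,b)$ over distinct $a,b\in\mathbb F_4$. Then \eqref{secondineq} gives $r(0,0)+r(\xi,\xi)\geq6$.

In both cases some cell has $r\geq3$. Hence $d\geq4$, and \eqref{both} gives the converse part of Theorem~\ref{thm:five}.

\subsection{Any Number of Messages}

From now on, $M_1$ and $M_2$ are arbitrary. For an independent uniform row $a$ and column $b$, let
\begin{align}
\alpha=\E H(A_a|B_b),\qquad\beta=\E H(B_b),
\end{align}
so that $\alpha+\beta\leq d$.

First, we prove $d\geq\sqrt K$. Let $s=\lfloor\sqrt K\rfloor$, and draw a row $a$ and columns $b_1,\dots,b_s$ uniformly and independently. Put
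\begin{align}
Z=(B_{b_1},\dots,B_{b_s}),\qquad\Theta=\{\theta_{a,b_1},\dots,\theta_{a,b_s}\},\qquad\eta=\E H(W_\Theta|Z).
\end{align}
Since $(A_a,Z)$ determines $W_\Theta$, we have $\eta\leq\alpha$. Moreover,
\begin{align}
H(Z|B_{b_1},W_{1:K})&\geq H(A_a|B_{b_1},W_{1:K})-H(A_a|Z,W_{1:K})\\
&\geq H(A_a|Z)-1-H(A_a|Z,W_{1:K}) \label{gen1}\\
&\geq H(W_\Theta|Z)-1,
\end{align}
where \eqref{gen1} follows from \eqref{step}. By \eqref{single}, $I(W_{1:K};Z)=H(Z|B_{b_1})-H(Z|B_{b_1},W_{1:K})$. Therefore,
\begin{align}
\E H(W_{1:K}|Z)\geq K-(s-1)\beta+\eta-1. \label{gen2}
\end{align}

The numbers $h_k=H(W_k|Z,W_{1:k-1})$ lie in $[0,1]$, do not depend on $a$, and sum to $H(W_{1:K}|Z)$. By the chain rule,
\begin{align}
H(W_\Theta|Z)\geq\sum_{k\in\Theta}h_k\geq\sum_{j=1}^sh_{\theta_{a,b_j}}-(s-|\Theta|).
\end{align}
By \eqref{up}, each $\theta_{a,b_j}$ is uniform given the columns, and any two of them coincide with probability $1/K$. In particular,
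\begin{align}
\E(s-|\Theta|)\leq\frac{s(s-1)}{2K}, \label{coll}
\end{align}
and $K\eta\geq s\,\E H(W_{1:K}|Z)-s(s-1)/2$. Inserting \eqref{gen2} and using $\eta\leq\alpha$,
\begin{align}
(K-s)\,\E H(A_a|B_b)+s(s-1)\,\E H(B_b)\geq\frac{s(2K-s-1)}2.
\end{align}
Add the same inequality with the databases exchanged. The two left sides sum to
\begin{align}
(K+s^2-2s)\,\E H(A_a,B_b)-(K-s^2)\,\E I(A_a;B_b)\leq(K+s^2-2s)\,d.
\end{align}
Consequently,
\begin{align}
d\geq\frac{s(2K-s-1)}{K+s^2-2s}\geq\sqrt K.
\end{align}
For the last step, write $\sqrt K=s+u$ with $0\leq u<1$. The numerator minus $\sqrt K$ times the denominator is $s(s-1)+2su-(s+u)u^2\geq0$.

Next, we prove $C_K\leq\frac3{10}$ for $K\geq5$. Two independent uniform columns agree on a fraction $1/K$ of the rows on average, and they are the same column with positive probability. Hence, some columns $b,b'$ agree on fewer than $M_1/K$ rows. For every $k$ there is then a row $a$ with $\theta_{a,b}=k\neq\theta_{a,b'}$.

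Choose such rows $a_1,a_2,a_3$ in turn, and let $T_i$ be the set of entries of $\{a_1,\dots,a_i\}\times\{b,b'\}$. Since $|T_2|\leq4<K$, we can arrange that $\theta_{a_i,b}\notin T_{i-1}$ for $i=2,3$. Let
\begin{align}
\phi_i=H(B_b,B_{b'},A_{a_1},\dots,A_{a_i}|W_{T_i}).
\end{align}
By \eqref{cell} and \eqref{step}, $\phi_1\leq r(a_1,b)+D_2/L-1$. To pass from $\phi_{i-1}$ to $\phi_i$, first condition on $W_{\theta_{a_i,b'}}$ and add $A_{a_i}$. By \eqref{step}, this increases the entropy by at most $D_1/L-1$. Then condition on the new decodable message $W_{\theta_{a_i,b}}$, which decreases it by $1$. Hence,
\begin{align}
r(a_1,b)\leq\phi_3\leq r(a_1,b)+(2D_1+D_2)/L-5.
\end{align}
Thus $2D_1+D_2\geq5L$, and by symmetry $D_1+2D_2\geq5L$. Adding these gives $D\geq\frac{10}3L$, which completes the converse part of Theorem~\ref{thm:all}.

\subsection{A Large Number of Messages}

The proof of $d\geq\sqrt K$ reveals the messages one at a time. To prove Theorem~\ref{thm:large}, we reveal them one random row at a time. A new row costs less entropy when some of its messages have already appeared. We measure this saving by a chain over columns, as is done over users in \cite{YMA}.

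Let $n$ be the largest integer with $2n^2+n\leq3K$, and let $1\leq s\leq n$, so that $s^2\leq2K$. Draw a row $a$ and columns $b_0,\dots,b_s$ uniformly and independently. Put $k_j=\theta_{a,b_j}$ and $Z=(B_{b_0},\dots,B_{b_s})$. For $J\subseteq[s]$, define
\begin{align}
f(J)=H\big((W_{k_j})_{j\in J}\big|Z\big),\qquad g(J)=I\big(A_a;(B_{b_j},W_{k_j})_{j\in J}\big|B_{b_0}\big).
\end{align}
The average $\E g(J)$ depends only on $|J|$, and not on $s$. We denote it by $g_{|J|}$. Then $0=g_0\leq g_1\leq\dots\leq g_n\leq\alpha$. By \eqref{rel},
\begin{align}
f([s])-f(J)=I\big(A_a;(W_{k_j})_{j\in[s]}\big|Z,(W_{k_j})_{j\in J}\big)\leq g([s])-g(J). \label{fg}
\end{align}

Let further independent uniform rows arrive according to a Poisson process of rate $K/s$. Let $T_t$ consist of the entries $\theta_{a',b_i}$, $i\in[s]$, of all rows $a'$ that have arrived by time $t$, and let
\begin{align}
J_t=\{j\in[s]:k_j\in T_t\}.
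\end{align}
For comparison, let $\Lambda_t\subseteq[s]$ be a process, independent of everything else, in which the elements enter at independent exponential times of mean one. The symbol $\E$ now includes both processes. The following lemma shows that the dependence among the elements of $J_t$ does little harm, whatever the array $\theta$ is.

\begin{lemma}\label{lem}
For all $\tau,\epsilon>0$ there is an $s_0$, depending only on $\tau$ and $\epsilon$, such that for $s_0\leq s\leq n$ and $0\leq t\leq\tau$,
\begin{align}
\E f(J_t)\geq\E f(\Lambda_t)-\epsilon s.
\end{align}
\end{lemma}

\begin{Proof}
Put $\partial_jf(J)=f(J\cup\{j\})-f(J)$. This quantity lies in $[0,1]$ and is non-increasing in $J$. For a row $a'$, let
\begin{align}
m_j(a')=|\{i\in[s]:\theta_{a',b_i}=k_j\}|,\qquad\Gamma(a')=\{j\in[s]:m_j(a')\geq1\}.
\end{align}
Then $J_t$ is the union of the sets $\Gamma(a')$ over the rows that have arrived.

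Given $a$ and the columns, let $\nu_j$ be the following distribution on rows: draw $i\in[s]$ uniformly, and then draw $a'$ uniformly subject to $\theta_{a',b_i}=k_j$. By \eqref{up}, $\nu_j(a')=Km_j(a')/(sM_1)$. For two conditionally independent draws $(i,a')$ and $(\tilde\imath,\tilde a)$, put $\gamma=\Gamma(a')\setminus\{j\}$ and $\tilde\gamma=\Gamma(\tilde a)\setminus\{j\}$.

\emph{Step 1: the sets $\gamma$ are small and rarely meet.} We claim that, after averaging over $a$ and the columns, for every $\ell\geq1$,
\begin{align}
\Pr[m_j(a')\geq2]=O\Big(\frac1s\Big),\quad\Pr[|\gamma|>\ell]=O\Big(\frac1\ell+\frac1s\Big),\quad\Pr[\gamma\cap\tilde\gamma\neq\emptyset]=O\Big(\frac1s\Big), \label{est}
\end{align}
with absolute constants.

The indices $j,i,\tilde\imath$ are distinct except with probability at most $3/s$. Fix distinct values, and call the other elements of $[s]$ \emph{free}. Given $(a,b_j)$, the cells $(a',b_i)$ and $(\tilde a,b_{\tilde\imath})$ are independent and uniform among the cells with entry $k_j$. By \eqref{up}, the variables $a,b_j,a',\tilde a$ are therefore independent and uniform. The free columns are independent and uniform, and are independent of $(a,a',\tilde a,b_j,b_i,b_{\tilde\imath})$. It follows from \eqref{up} that
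\begin{align}
\Pr[\theta_{a',b_{l'}}=k_l]=\frac1K\qquad\text{for every free $l$ and every }l'\in[s], \label{hit}
\end{align}
where we use the randomness of $b_l$ if $l'\neq l$, and that of $a$ if $l'=l$. For events that involve only the first draw, $\tilde\imath$ may also be treated as free. The corresponding statements hold for the second draw.

For each $l\neq i$ we have $\Pr[\theta_{a',b_l}=k_j]=1/K$, by the randomness of $b_l$ if $l\neq j$ and that of $a'$ if $l=j$. Hence $\Pr[m_j(a')\geq2]\leq s/K$. By \eqref{hit}, the mean of $|\gamma|$ is at most $2+s^2/K\leq4$, and Markov's inequality gives the second bound in \eqref{est}.

A free $l$ lies in $\gamma\cap\tilde\gamma$ only if $k_l=\theta_{a',b_{l'}}=\theta_{\tilde a,b_{l''}}$ for some $l',l''$. By \eqref{hit}, this happens with a non-free $l'$ or $l''$ with probability at most $6/K$. For given free $l',l''$ it has probability $1/K^2$, since the three rows are independent and uniform given the free columns. Also, $\Pr[\tilde\imath\in\gamma]$ and $\Pr[i\in\tilde\gamma]$ are at most $s/K$. Thus, $\gamma$ and $\tilde\gamma$ meet with probability at most $8s/K+s^3/K^2$. Since $K\geq s^2/2$, \eqref{est} follows.

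\emph{Step 2: adding $\gamma$ to a random set has little effect.} This is the standard second moment bound for a planted set. Fix $a$ and the columns. Let $\sigma>0$ and $p=1-e^{-\sigma}$, and let $\Lambda$ be an independent copy of $\Lambda_\sigma$. For fixed $\gamma$, the law of $\Lambda\cup\gamma$ has density $p^{-|\gamma|}\mathbf 1[\gamma\subseteq\Lambda]$ with respect to the law of $\Lambda$. The densities for $\gamma$ and $\tilde\gamma$ have covariance $p^{-|\gamma\cap\tilde\gamma|}-1$. Set aside the event $|\gamma|>\ell$ and apply the Cauchy--Schwarz inequality to the rest. For every function $F$ with values in $[0,1]$, we obtain
\begin{align}
\big|\E_{\Lambda,\gamma}F(\Lambda\cup\gamma)-\E_\Lambda F(\Lambda)\big|\leq\Pr_{\nu_j}[|\gamma|>\ell]+\Big(p^{-\ell}\Pr_{\nu_j\times\nu_j}[\gamma\cap\tilde\gamma\neq\emptyset]\Big)^{1/2}. \label{smooth}
\end{align}

\emph{Step 3: interpolation.} For $0\leq v\leq t$, put $U=J_v\cup\Lambda_{t-v+\sigma}$ and $\psi(v)=\E f(U)$. The two processes are independent, so
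\begin{align}
\psi'(v)=\E\Big[\frac K{sM_1}\sum_{a'}\big(f(U\cup\Gamma(a'))-f(U)\big)-\sum_{j=1}^s\partial_jf(U)\Big]. \label{deriv}
\end{align}
By submodularity, $f(U\cup\Gamma)-f(U)\geq\sum_{j\in\Gamma}\partial_jf(U\cup(\Gamma\setminus\{j\}))$. Hence, the first term inside the brackets in \eqref{deriv} is at least
\begin{align}
\sum_{j=1}^s\E_{\nu_j}\frac{\partial_jf(U\cup\gamma)}{m_j(a')}\geq\sum_{j=1}^s\Big(\E_{\nu_j}\partial_jf(U\cup\gamma)-\Pr_{\nu_j}[m_j(a')\geq2]\Big).
\end{align}
Given $a$ and the columns, $U$ has the law of $U'\cup\Lambda$, where $U'=J_v\cup\Lambda_{t-v}$ is independent of $(\Lambda,\gamma)$. Apply \eqref{smooth} to $F(\cdot)=\partial_jf(U'\cup\,\cdot\,)$. Averaging with Jensen's inequality and \eqref{est},
\begin{align}
\psi'(v)\geq-s\cdot O\big(\ell^{-1}+(p^\ell s)^{-1/2}\big).
\end{align}
Finally, $\psi(0)\geq\E f(\Lambda_t)$ and $\psi(t)\leq\E f(J_t)+\sigma s$. The lemma follows by taking $\sigma=\epsilon/2$, then $\ell$ large, and then $s_0$ large.
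\end{Proof}

We now bound $\E H(W_{1:K}|Z)$ from both sides. By \eqref{single}, it is at least $K-s\beta$. For the other side, $a$ has the same law as a newly arriving row, so
\begin{align}
\frac{\mathrm d}{\mathrm dt}\E H(W_{T_t}|Z)=\frac Ks\,\E H\big((W_{k_j})_{j\in[s]}\big|Z,W_{T_t}\big)\leq\frac Ks\,\E\big[f([s])-f(J_t)\big].
\end{align}
Given the columns, an index $k$ enters $T_t$ at a rate $\lambda_k\leq1$. The collision bound \eqref{coll} holds for every $s$, and gives $\E\sum_k(1-\lambda_k)\leq s/2$. Since $e^{-\lambda_k\tau}\leq e^{-\tau}+\tau(1-\lambda_k)$, we obtain
\begin{align}
\E(K-|T_\tau|)\leq Ke^{-\tau}+\tau s/2.
\end{align}
Use $H(W_{1:K}|Z)\leq H(W_{T_\tau}|Z)+K-|T_\tau|$ and multiply by $s/K$. For $s_0\leq s\leq n$,
\begin{align}
s-\frac{\beta s^2}K&\leq\int_0^\tau\E\big[f([s])-f(J_t)\big]\,\mathrm dt+se^{-\tau}+\tau\\
&\leq\int_0^\infty\E\big[g_s-g_{|\Lambda_t|}\big]\,\mathrm dt+\tau\epsilon s+se^{-\tau}+\tau, \label{int}
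\end{align}
where \eqref{int} follows from Lemma~\ref{lem} and \eqref{fg}.

The process $|\Lambda_t|$ spends an expected time $1/(s-j)$ at each level $j<s$. Given $\delta>0$, choose $\tau$ large, then $\epsilon$ small, and then $s_0$ large, so that the last three terms of \eqref{int} sum to at most $\delta s$. Then $s_0$ depends only on $\delta$, and
\begin{align}
\sum_{j=0}^{s-1}\frac{g_s-g_j}{s-j}\geq(1-\delta)s-\frac{\beta s^2}K,\qquad s_0\leq s\leq n. \label{rec}
\end{align}
Since $\sum_{j=0}^{s-1}(2s+2j+1)=3s^2$, the sequence
\begin{align}
g_j^*=(1-\delta)j-\frac{2j^2+j}{3K}\,\beta
\end{align}
satisfies \eqref{rec} with equality. Hence, for $s_0\leq s\leq n$, the difference $g_s-g^*_s$ is at least a weighted average of the differences $g_j-g_j^*$ with $j<s$. For $j<s_0$, these differences are at least $-s_0$. By induction, $g_n-g_n^*\geq-s_0$. Therefore,
\begin{align}
d\geq\alpha+\beta\geq g_n+\frac{2n^2+n}{3K}\,\beta\geq(1-\delta)n-s_0.
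\end{align}
Here $n=\sqrt{3K/2}-O(1)$ and $\delta$ is arbitrary, so Theorem~\ref{thm:large} follows from \eqref{both}.

\section{Achievability}\label{sec:ach}

The scheme applies the subset sums of Maddah-Ali and Niesen \cite{MAN} to the Fourier coefficients of the message sequence. Each database must send one extra block of $L$ symbols to cancel the masks of the other, and each of these two blocks carries one Fourier coefficient at no additional cost. Only $K-2$ coefficients remain for the subset sums. A related saving, of one reference file in the caches, appears in \cite{FLK}.

Assume first that $K$ divides $q-1$, and let $\omega\in\mathbb F_q$ have order $K$. Label rows, columns and messages by $\mathbb Z_K$, and let $\theta_{a,b}=a+b$. This array satisfies the user privacy constraint \eqref{up}.

Fix $s\in[K-1]$, and let $\mathcal I=\{2,\dots,K-1\}$ and $L=\binom{K-2}{s-1}$. Below, $T$ ranges over the $(s-1)$-subsets of $\mathcal I$, and $U$ over the $s$-subsets. Write the symbols of $W_k$ as $W_k(T)$. Both databases compute the unique vectors $V_0,\dots,V_{K-1}\in\mathbb F_q^L$ such that $W_k=\sum_{i=0}^{K-1}\omega^{ik}V_i$ for all $k$. Put $x_i=\omega^{ia}$, which database $1$ knows, and $y_i=\omega^{(i-1)b}$, which database $2$ knows. Since $x_0=y_1=1$,
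\begin{align}
\omega^{-b}W_{a+b}=y_0V_0+x_1V_1+\sum_{i\in\mathcal I}x_iy_iV_i. \label{fourier}
\end{align}

The common randomness consists of independent uniform symbols $P_U$, $Q_{T,i}$ for $i\in T$, and $S_T$. The answer $A_a$ consists of all symbols
\begin{align}
X_U&=\sum_{i\in U}x_iV_i(U\setminus\{i\})+P_U,\\
X'_T&=x_1V_1(T)-\sum_{i\in T}x_iQ_{T,i}+S_T.
\end{align}
The answer $B_b$ consists of all symbols
\begin{align}
Y_{T,i}&=y_iV_i(T)-\sum_{j\in\mathcal I\setminus T}y_jV_i\big((T\cup\{j\})\setminus\{i\}\big)+Q_{T,i},\qquad i\in T,\\
Y'_T&=y_0V_0(T)-\sum_{j\in\mathcal I\setminus T}y_jP_{T\cup\{j\}}-S_T.
\end{align}

\emph{Random reliability.} For every $T$, the user computes
\begin{align}
X'_T+Y'_T+\sum_{j\in\mathcal I\setminus T}y_jX_{T\cup\{j\}}+\sum_{i\in T}x_iY_{T,i}=\omega^{-b}W_{a+b}(T). \label{decode}
\end{align}
To verify this identity, note that all common randomness symbols cancel. For $i\in T$ and $j\in\mathcal I\setminus T$, the term $x_iy_jV_i((T\cup\{j\})\setminus\{i\})$ appears once in each sum, with opposite signs. The first sum leaves $\sum_{j\in\mathcal I\setminus T}x_jy_jV_j(T)$, and the second leaves $\sum_{i\in T}x_iy_iV_i(T)$. With $x_1V_1(T)+y_0V_0(T)$, they form the right side of \eqref{fourier}.

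\emph{Database privacy.} Fix the values of all messages. The map from the symbols $(P_U,Q_{T,i},S_T)$ to the symbols $(X_U,Y_{T,i},X'_T)$ is a bijection, so the latter are jointly uniform. By \eqref{decode}, they and $W_{a+b}$ determine the remaining symbols $Y'_T$. Thus, the conditional law of $(A_a,B_b)$ depends only on $W_{a+b}$. Since the messages are independent, \eqref{dbp} holds.

\emph{Cost.} The answer lengths are
\begin{align}
D_1=\binom{K-2}s+\binom{K-2}{s-1}=\frac{K-1}s\,L,\qquad D_2=(s-1)L+L=sL,
\end{align}
and the bijection above shows that $H(\mathcal S)=D-L$. The best $s$ gives $D=d_KL$. For the least $s\geq1$ with $s(s+1)\geq K-1$, we have $|s-\frac{K-1}s|\leq1$. Hence,
\begin{align}
d_K^2\leq\Big(s-\frac{K-1}s\Big)^2+4(K-1)\leq4K-3.
\end{align}

For any other $q$, choose a prime power $q'$ such that $K$ divides $q'-1$. Map each message injectively into $\mathbb F_{q'}^{L'}$, where $L'$ is the least multiple of $\binom{K-2}{s-1}$ with $(q')^{L'}\geq q^L$. Run the scheme over $\mathbb F_{q'}$ block by block, with the same $a,b$ and fresh common randomness, and write the answers as $q$-ary strings. The arguments for reliability and database privacy hold for every value of the messages, so the scheme remains valid. Its costs are $D=d_KL+o(L)$ and $H(\mathcal S)=(d_K-1)L+o(L)$. This completes the proof of Theorem~\ref{thm:all}.

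Finally, for $K=5$ we take $s=2$. Then $\mathcal I=\{2,3,4\}$ and $L=3$. With $i,j$ ranging over $\mathcal I$, the answers are
\begin{align}
A_a&=\Big(\big(x_iV_i(j)+x_jV_j(i)+P_{\{i,j\}}\big)_{i<j},\ \big(x_1V_1(i)-x_iQ_i+S_i\big)_{i}\Big),\\
B_b&=\Big(\big(y_iV_i(i)-\textstyle\sum_{j\neq i}y_jV_i(j)+Q_i\big)_{i},\ \big(y_0V_0(i)-\sum_{j\neq i}y_jP_{\{i,j\}}-S_i\big)_{i}\Big).
\end{align}
Each database sends six symbols, and nine common randomness symbols are used. Thus $D=4L$ and $H(\mathcal S)=3L$, which meet the converse and complete the proof of Theorem~\ref{thm:five}.

\end{document}
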